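# The Limits of Independent Set Inequalities for Continuous Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaido and Ponomarev show that, for discrete responses, independent set inequalities exhaust the testable content of every regular support restriction. With continuous outcomes, they require regularity of a whole sequence of discretizations. We ask whether regularity of the restriction itself is enough, and find a sharp threshold among closed restrictions defined by finitely many linear inequalities. If each inequality involves at most two outcome variables, it is enough, for any number of outcomes and arms. If three variables are allowed, it is not. We construct a regular model with three arms and two outcomes, and data that satisfy every independent set inequality although almost every individual violates the model. In a second regular model, with three arms and four outcomes, no bounded number of outcome cells detects all violations, whatever inequalities are applied to the cells.

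## 1 Introduction

Many assumptions about potential outcomes say that an individual's responses to $K$ randomly assigned inputs, or arms, lie in a known set. Kaido and Ponomarev (2025), henceforth KP, encode such a restriction in a graph. Its vertices are pairs of a response and an arm, and two vertices are joined when one admissible individual could produce both. Each independent set $I$ gives a testable inequality
$$\sum_{z=1}^K P(R\in I_z\mid Z=z)\le 1, \tag{1}$$
where $I_z$ is the set of responses that $I$ contains in arm $z$. KP call a restriction *regular* if its graph is perfect and every clique comes from an admissible individual. Their Theorem 2 says that, for finitely many responses, regularity makes (1) sharp.

For continuous outcomes, their Theorem 3 assumes regularity of every member of a refining sequence of discretizations. That condition depends on the partitions as well as on the model. One would like to assume regularity only of the undiscretized graph. With two arms this is possible, by the theorems of Strassen (1965) and Artstein (1983). This paper shows how far the improvement goes with more arms.

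Our first result (Theorem 1) is that it can fail completely. For each $K\ge3$, we construct a regular sample selection model with two continuous outcomes, defined by linear equations in three variables. The model allows an individual to be observed in at most two arms. Nevertheless, (1) holds for every Borel independent set when everybody is observed in every arm and outcomes are uniform.

Our second result (Theorem 2) shows that this example is minimal. Consider a closed restriction that is a finite Boolean combination of linear inequalities in at most two variables each. If it is regular, then (1) is sharp. So are KP's inequalities on a fixed sequence of grids, even when no discretization in the sequence is regular. The class includes exclusion, monotonicity and bounded-effect restrictions with discrete treatments and vector outcomes.

Our third result (Theorem 3) concerns richer inequalities. Each inequality (1) divides an arm into just two cells. We give one regular model, a union of nine linear subspaces, in which no bounded number of cells suffices.

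**Related Literature.** The closest work is KP, which builds on Kitagawa (2015) and others. Kédagni and Mourifié (2020) derive inequalities beyond (1) for a discrete instrumental variables model that is not regular, and Boushehrian et al. (2026) bound from below the number of inequalities needed in discrete instrumental variables models. Here regularity holds throughout. Kellerer (1984) characterizes multi-marginal compatibility through general test functions. Our question is when indicators of independent sets can replace them.

The gap between arbitrary and measurable solutions of graph problems is well known; see Laczkovich (1988). So is the fact that a spectral gap makes measurable independent sets small; see Conley and Kechris (2013). Our examples build on that idea and on the expansion theorem of Boutonnet, Ioana and Salehi Golsefidy (2017), whose compact case goes back to Bourgain and Gamburd (2008). The contrast between affine maps of the line and of the plane originates with von Neumann (1929).

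Theorem 2 combines KP's vertex replication argument with two other known ideas. One is the use of Ramsey's theorem to simplify solutions of order-definable constraints (Klin et al., 2015). The other is the finite approximation of amenable group actions (Ornstein and Weiss, 1980), which we obtain by the minimum-label device of Broder (1997). Recent work passes from arbitrary to measurable colorings for particular distance graphs (Koshelev, Kupavskii and Voronov, 2026; arXiv:2612.23347, which also uses amenability of an affine group). Hladký and Rocha (2020) study perfect graphons, which disregard null sets of edges. Exclusion restrictions place edges on just such sets.

**Notation.** We write $|S|$ for cardinality. For a set $F$ of maps and a set $A$, we write $FA=\{f(a):f\in F,\ a\in A\}$, and $F^n$ is the set of $n$-fold products from $F$.

**Outline.** Section 2 gives the setup. Section 3 states the counterexample and the matching sharpness theorem. Section 4 treats richer inequalities. Proofs are in the Appendix.

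## 2 Basic Setup and Motivating Examples

The response is $R=(D,Y)\in\mathcal R=\mathcal D\times\mathbf R^d$, where $\mathcal D$ is finite, and the arm is $Z\in\{1,\dots,K\}$. We identify a latent type with its vector of responses $R^*=(R(1),\dots,R(K))$. We assume that $R=R(Z)$, that $R^*\perp Z$, and that each arm has positive probability.

A *support restriction* is a nonempty closed set $\mathcal R^*\subseteq\mathcal R^K$, whose elements are called *types*. Its $z$th projection $\mathcal R_z$ is $\sigma$-compact, hence Borel. The data are the laws $P_z$ of $R$ given $Z=z$, and we consider only data with $P_z(\mathcal R_z)=1$. A law $Q$ on $\mathcal R^K$ *induces* $P$ if its marginals are the $P_z$. We call $P$ *compatible* if some such $Q$ has $Q(\mathcal R^*)=1$.

### 2.1 Graphs and related objects

**Definition 1 (Potential response graph).** The graph $G$ has vertices $v_{r,z}$ with $r\in\mathcal R_z$. For $z\ne z'$, the vertices $v_{r,z}$ and $v_{r',z'}$ are adjacent if some type has response $r$ in arm $z$ and $r'$ in arm $z'$. There are no other edges.

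**Definition 2 (Regularity).** $\mathcal R^*$ is *regular* if

1. every clique of $G$ is contained in $\{v_{r_1,1},\dots,v_{r_K,K}\}$ for some type $(r_1,\dots,r_K)$;
2. every finite induced subgraph of $G$ has chromatic number equal to its clique number.

For finite $\mathcal R^*$, this is KP's Assumption 3.

A *discretization* is a finite Borel partition of each $\mathcal R_z$. The discretized restriction consists of the $K$-tuples of cells whose product contains a type. We say that $P$ *passes* the discretization if its cell probabilities are compatible with that finite restriction.

KP's *maximal independent set (MIS) inequalities* are the inequalities (1) for the maximal independent sets of a discretized restriction. The cells of such a set make up a Borel independent set of $G$. Thus (1), imposed for all Borel independent sets of $G$, implies the MIS inequalities of every discretization.

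The $n$th *grid* cuts the line into $(-\infty,-n)$, $[n,\infty)$, and half-open intervals of length $2^{-n}$ in between. Applying it to each coordinate of $Y$, and separating the values of $D$, gives a discretization.

**Definition 3 (Width).** $\mathcal R^*$ is *linear of width $w$* if, for each value of $(D(1),\dots,D(K))$, the admissible outcomes form a finite Boolean combination of linear inequalities, each involving at most $w$ of the variables $Y_i(z)$.

For instance, $D(z)=D(z')\Rightarrow Y(z)=Y(z')$ has width two. So do $Y_i(z)\le Y_i(z')$ and $|Y_i(z)-Y_i(z')|\le c$, and the constraints in KP's Proposition 1. Width two does not itself imply regularity.

### 2.2 Two examples

**Example 1 (Sample selection).** Let $B\subset\mathbf R^d$ be compact. In each arm, the outcome is either observed, $R=(1,y)$ with $y\in B$, or missing, $R=*:=(0,0)$. Let $H$ be a graph on $B\times\{1,\dots,K\}$ with a closed edge set and no edges within an arm. It lists the permitted changes of outcome between arms. A vector of responses is admissible if $(Y(z),z)$ and $(Y(z'),z')$ are adjacent in $H$ whenever $z\neq z'$ and both outcomes are observed. $\square$

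**Lemma 1.** *Suppose $H$ is bipartite. Then the restriction in Example 1 is regular, and every type is observed in at most two arms. Each independent set of $G$ either lies in one arm or is an independent set of $H$.*

Regularity need not survive discretization, as a standard rotation argument shows.

**Example 2 (Two possible effect sizes).** In Example 1, let $K=3$ and $B=[0,1]$, and fix an irrational $\alpha\in(0,1)$. Whenever the outcomes concerned are observed, require
$$Y(2)=Y(1),\qquad Y(3)=Y(2),\qquad Y(1)-Y(3)\in\{\alpha,\alpha-1\}.$$
A closed walk in $H$ that winds $k$ times around the three arms has $k\alpha\in\mathbf Z$. So $k=0$, and the walk has even length. By Lemma 1 the restriction is regular, and it has width two.

Suppose that some discretization with $\{*\}$ as a cell in each arm were regular. Its remaining cells would span no triangle, by condition 1, and hence a bipartite graph, by condition 2. Then $H$ would have a Borel two-coloring. In arm 1, the points $y$ and $y+\alpha \pmod 1$ would have opposite colors. A color class would have Lebesgue measure $1/2$ and be invariant under rotation by $2\alpha$, contradicting ergodicity. $\square$

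## 3 Testable Implications for Continuous Outcomes

### 3.1 Failure of Sharpness

If $H$ in Example 1 is bipartite, the model implies
$$\sum_{z=1}^K P(D=1\mid Z=z)\le2. \tag{2}$$
With finitely many outcomes, (2) is the sum of the inequalities (1) for the two color classes of $H$. With continuous outcomes, the color classes need not be measurable. We choose $H$ so that no Borel independent set has more mass than a single arm.

Let $\mathcal O$ be the set of real $2\times2$ matrices with determinant one whose entries are rational multiples of $\sqrt2$.

**Theorem 1.** *Let $K\ge3$ and $B=[1,2]^2$. There is a finite set $M\subset\mathcal O$, closed under inverses, such that the selection model*
$$D(z)=D(z')=1,\ \ z\ne z'\quad\Longrightarrow\quad Y(z')=g\,Y(z)\ \text{ for some } g\in M$$
*has the following properties.*

1. *It is compact, regular, and linear of width three.*
2. *Let $p\in[0,1]$. Suppose that in each arm the outcome is observed with probability $p$ and is then uniform on $B$. Then (1) holds for every Borel independent set.*
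3. *Every $Q$ inducing these data has $Q(\mathcal R^*)\le3(1-p)$.*

At $p=1$, almost every individual violates the model, yet every MIS inequality of every discretization holds. Taking $p$ just below one gives nearly the same conclusion for data with full support.

### 3.2 Sharpness

The example uses linear maps of the plane. A linear equation in two variables gives only an affine map of the line. Such maps form a solvable group, which cannot expand sets in the way the example requires. The next theorem turns this observation into a general guarantee.

**Theorem 2.** *Let $\mathcal R^*$ be closed, regular, and linear of width two. For any $K$, $d$, $\mathcal D$ and $P$, the following are equivalent.*

- *(a) $P$ is compatible.*
- *(b) Inequality (1) holds for every Borel independent set of $G$.*
- *(c) The MIS inequalities of the $n$th grid hold for every $n$.*

The laws $P_z$ may have atoms or singular parts. The theorem covers Example 2, where no grid is regular.

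**Corollary 1.** *If $d=1$, the same equivalences hold for every closed regular restriction that is linear of any width.*

### 3.3 Discussion

Among closed regular linear restrictions, Theorem 1 with $K=3$ is minimal in three respects:

| Restriction | Is (1) always sharp? | Reason |
|---|---|---|
| Two arms | Yes | Strassen (1965), Artstein (1983) |
| One continuous outcome | Yes | Corollary 1 |
| Width two | Yes | Theorem 2 |
| Three arms, two outcomes, width three | No | Theorem 1 |

At width two, regularity can therefore be checked once, on the original model. From width three on, that check alone gives no guarantee.

**Remark 1 (Linearity).** Theorem 2 does not extend to nonlinear constraints in two variables. Take $d=3$ and $B=[0,1]\times[2,3]\times[4,5]$, and let $g$ act on each coordinate through
$$Y_i(z')\,\big(g_{21}Y_i(z)+g_{22}\big)=g_{11}Y_i(z)+g_{12}.$$
For a suitable finite $M$, this selection model is regular. Parts 2 and 3 of Theorem 1 hold for it, with the normalized invariant measure on $B$ in place of the uniform law. See Appendix A.2.

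## 4 Beyond Independent Set Inequalities

Inequality (2) detects the violation at $p=1$ in Theorem 1. It has the form considered in KP's Theorem 4, with coefficients zero or one and a larger right-hand side. One might hope that such inequalities, or inequalities with a bounded number of distinct coefficients, restore sharpness for regular models. They do not.

Identify $\mathbf R^4$ with the quaternions. The unit quaternions $(1+2i)/\sqrt5$ and $(1+2j)/\sqrt5$ generate a free group of rank two (Lubotzky, Phillips and Sarnak, 1986). Choose fifteen of its elements that freely generate a subgroup. Divide them into disjoint sets $S_{s,z}$, for $s,z\in\{1,2,3\}$, with $|S_{s,s}|=3$ and $|S_{s,z}|=1$ for $z\ne s$.

Let $K=3$, with no discrete response. Let $\mathcal R^*$ consist of the triples $(y_1,y_2,y_3)$ such that
$$y_s=2g_su,\qquad y_z=g_zu\quad(z\ne s) \tag{3}$$
for some $s\in\{1,2,3\}$, $u\in\mathbf R^4$, and $g_z\in S_{s,z}$, $z=1,2,3$. This is a union of nine linear subspaces.

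**Theorem 3.** *The restriction (3) is regular, and its graph is chordal. For every $m\ge1$, there is an incompatible $P$ that passes every discretization in which some arm has at most $m$ cells.*

The cells may be arbitrary Borel sets, chosen with knowledge of $P$. In contrast, whenever (1) is sharp, two cells per arm detect any given violation.

## 5 Conclusion

For closed linear restrictions, KP's sharpness theorem extends from finite to undiscretized graphs at width two and fails at width three. Our examples are designed to locate this boundary, and we do not claim that commonly used restrictions of width three fail. Theorem 2 gives no bound on the grid size needed to detect a violation. Such bounds, and polynomial restrictions on a single outcome, are left open.

## Appendix A. Proofs of the Main Results

### A.1 Preliminaries

We use the following published results.

**Fact 1.** Replacing the vertices of a finite perfect graph by cliques gives a perfect graph (Lovász, 1972). For finite $L$, a graph is $L$-colorable if all its finite subgraphs are (de Bruijn and Erdős, 1951).

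**Fact 2 (Ramsey).** If the $d$-element subsets of $\mathbf N$ are colored with finitely many colors, there is an infinite $N\subseteq\mathbf N$ whose $d$-element subsets all have the same color.

**Fact 3 (Følner).** Let $\Gamma$ be a solvable group, $S\subseteq\Gamma$ finite, and $\theta>0$. There is a finite nonempty $F\subseteq\Gamma$ with $|F\triangle s^{-1}F|\le\theta|F|$ for all $s\in S$.

**Fact 4** (Boutonnet, Ioana and Salehi Golsefidy, 2017; a special case of Corollary G in the arXiv version). Let $\mathbb G$ be $SL_2(\mathbf R)$ or $SU(2)$, and let $\Gamma$ be a dense subgroup whose elements have algebraic entries. Let $X$ be a quotient of $\mathbb G$ by a closed subgroup, with an invariant Radon measure $\lambda$. Let $B\subseteq X$ be compact with nonempty interior, and normalize $\lambda(B)=1$. Then there are a finite $F\subset\Gamma$ and $\kappa_0>0$ such that
$$\lambda(FA\cap B)\ge(1+\kappa_0)\lambda(A)\quad\text{for all Borel }A\subseteq B\text{ with }\lambda(A)\le1/2.$$

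**Proof of Lemma 1.** Any clique of $H$ extends to a type by declaring the other arms missing. Hence $G$ restricted to the observed responses is $H$, and $v_{*,z}$ is adjacent to every vertex outside arm $z$. This gives condition 1 of regularity and the description of independent sets. Since $H$ has no triangle, a type is observed at most twice.

Let $G'$ be a finite induced subgraph. Let $T$ be the set of arms $z$ for which $G'$ contains $v_{*,z}$, and let $G''$ be the part of $G'$ in the other arms. It is bipartite, so its chromatic number $\chi(G'')$ equals its clique number $\omega(G'')$. Using one color for each arm in $T$ gives
$$\chi(G')\le|T|+\chi(G'')=|T|+\omega(G'')\le\omega(G').\qquad\square$$

### A.2 Proof of Theorem 1

The set $\mathcal O$ equals $\operatorname{diag}(\sqrt2,1/\sqrt2)\,SL_2(\mathbf Q)$, so it is dense in $SL_2(\mathbf R)$. It is closed under inverses, under multiplication by elements of $SL_2(\mathbf Q)$, and under products of an odd number of factors.

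**Lemma 2.** *Let $X,\lambda,B$ be as in Fact 4 with $\mathbb G=SL_2(\mathbf R)$, and let $K\ge3$. There is a finite $M\subset\mathcal O$, closed under inverses, such that for every Borel $A\subseteq B$,*
$$\lambda(MA\cap B)\ge\min\{K\lambda(A),\,1-1/K\}.$$

*Proof.* Apply Fact 4 with $\Gamma=SL_2(\mathbf Q)$, and add the identity to $F$. The sets $F^jA\cap B$ increase with $j$. Iterating Fact 4 therefore gives, for every $n$ and every Borel $A\subseteq B$,
$$\lambda(F^nA\cap B)\le\tfrac12\quad\Longrightarrow\quad\lambda(F^nA\cap B)\ge(1+\kappa_0)^n\lambda(A). \tag{4}$$

Since $\mathcal O$ is dense and the action is transitive, each point of $B$ is sent into the interior of $B$ by some element of $\mathcal O$. By compactness, $B\subseteq\bigcup_{g\in O}g^{-1}B$ for a finite $O\subset\mathcal O$. Invariance of $\lambda$ then gives $\lambda(OA\cap B)\ge\lambda(A)/|O|$.

Choose $n$ with $(1+\kappa_0)^n\ge K|O|$, and set
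$$M_0=(F^n)^{-1}F^nO,\qquad M=M_0\cup M_0^{-1},\qquad A'=F^n(OA\cap B)\cap B.$$
Then $A'\subseteq MA\cap B$. If $\lambda(A')\le1/2$, then (4) gives $\lambda(A')\ge K\lambda(A)$.

Otherwise, let $C=B\setminus M_0A$. The set $F^nC$ is disjoint from $A'$, so $\lambda(F^nC\cap B)<1/2$. By (4), $K\lambda(C)<1/2$, and hence $\lambda(MA\cap B)\ge1-1/K$. $\square$

Apply Lemma 2 with $X=\mathbf R^2\setminus\{0\}$, Lebesgue measure, and $B=[1,2]^2$. In $H$, join $(y,z)$ to $(y',z')$ when $z\ne z'$ and $y'=gy$ for some $g\in M$.

**Step 1: Regularity.** An odd closed walk in $H$ would give an element of $\mathcal O$ fixing a nonzero vector. Its determinant is one, so both eigenvalues would be one and its trace would be $2$. But its trace is a rational multiple of $\sqrt2$. Thus $H$ is bipartite, and Lemma 1 applies. The restriction is compact, and each equation $Y_i(z')=g_{i1}Y_1(z)+g_{i2}Y_2(z)$ has at most three variables.

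**Step 2: The inequalities hold.** By Lemma 1, it suffices to consider a Borel independent set of $H$. Let its sections be $A_1,\dots,A_K\subseteq B$, numbered so that $A_1$ has the largest measure. We show that $\sum_z\lambda(A_z)\le1$.

This is clear if $\lambda(A_1)\le1/K$. Otherwise, for $z\ne1$, independence gives
$$\lambda(MA_z\cap B)\le1-\lambda(A_1)<1-1/K.$$
By Lemma 2, $K\lambda(A_z)\le1-\lambda(A_1)$. Summing over $z\ne1$ proves the claim. The left side of (1) is $p\sum_z\lambda(A_z)\le1$.

**Step 3: The model is violated.** Every type is missing in at least $K-2$ arms. Under any $Q$ inducing the data, the expected number of missing arms is $K(1-p)$. So $Q(\mathcal R^*)\le K(1-p)/(K-2)\le3(1-p)$. $\square$

For Remark 1, let $X$ be the set of positively oriented triples of distinct points of the projective line. The group $SL_2(\mathbf R)/\{\pm I\}$ acts simply transitively on $X$, so Lemma 2 applies. Since $\pm I\notin\mathcal O$, no element of $\mathcal O$ has a fixed point in $X$, and $H$ is again bipartite. Steps 2 and 3 are unchanged.

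### A.3 Proof of Theorem 2

The main step is Lemma 4, which replaces an arbitrary coloring by a Borel one outside a set of small measure. We first choose base points that are nearly invariant under given affine maps.

**Lemma 3.** *Let $\Gamma$ be the group generated by a finite set $S$ of invertible affine maps of $\mathbf R$. Let $E$ be a countable set containing every fixed point of every nonidentity element of $\Gamma$. Let $\nu$ be a finite Borel measure on $\mathbf R$, and let $\varepsilon>0$. There are a finite $F\subseteq\Gamma$ and a Borel map $\gamma:\mathbf R\to F$ such that*
$$\nu\{u\notin E:\ \gamma(su)\ne s\gamma(u)\text{ for some }s\in S\}<\varepsilon.$$

*Proof.* The affine group of the line is solvable. Take $F$ from Fact 3, with $\theta|S|\nu(\mathbf R)<\varepsilon$. Give the intervals of the $n$th grid independent uniform labels in $[0,1]$, and let $\xi(u)$ be the label of the interval containing $u$. Let $\gamma(u)$ be the $f\in F$ that minimizes $\xi(f^{-1}u)$, with ties broken by a fixed order on $F$.

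Fix $u\notin E$ and $s\in S$. The points $f^{-1}u$, for $f\in F\cup s^{-1}F$, are distinct. For large $n$ they lie in distinct intervals. The minimizer $f^*$ of $\xi(f^{-1}u)$ over $F\cup s^{-1}F$ is then almost surely unique and is uniformly distributed. With probability at least $1-\theta$, it belongs to $F\cap s^{-1}F$. In that event $\gamma(u)=f^*$. Since $f^{-1}su=(s^{-1}f)^{-1}u$, we also have $\gamma(su)=sf^*$.

By Fubini's theorem and the reverse Fatou lemma, the expected measure of the exceptional set has limit superior at most $\theta|S|\nu(\mathbf R)$. Some $n$ and some choice of labels therefore work. $\square$

**Lemma 4.** *Let $c$ be any map from $\mathbf R^d$ to a finite set $\Lambda$. Let $\Phi$ be a finite set of affine functions on $\mathbf R^d\times\mathbf R^d$, each involving at most two coordinates. Let $\mu$ be a finite Borel measure on $\mathbf R^d$, and let $\varepsilon>0$.*

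*There are a Borel set $U$ with $\mu(\mathbf R^d\setminus U)<\varepsilon$ and a Borel map $\tilde c:U\to\Lambda$ with the following property. For all $x,x'\in U$, there are $y,y'\in\mathbf R^d$ such that*
$$c(y)=\tilde c(x),\qquad c(y')=\tilde c(x'),\qquad \operatorname{sign}\phi(y,y')=\operatorname{sign}\phi(x,x')\ \text{ for all }\phi\in\Phi,$$
*where signs take values in $\{-,0,+\}$.*

*Proof.* **Step 1: Base points.** Each nonconstant $\phi\in\Phi$ is a nonzero multiple of $u-a$ or of $s(u)-u'$. Here $u$ and $u'$ are coordinates, $a$ belongs to a finite set $\Theta\subset\mathbf R$, and $s$ belongs to a finite set $S$ of invertible affine maps.

Let $\Gamma$ be generated by $S$. Let $E$ consist of $\Gamma\Theta$ and all fixed points of nonidentity elements of $\Gamma$. This set is countable and $\Gamma$-invariant. Let $\nu$ be the sum of the $d$ marginals of $\mu$.

By Lemma 3 and inner regularity, there are a finite set $C_0\subseteq E$ and compact sets
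$$C_f\subseteq\{u\notin E:\ \gamma(u)=f,\ \ \gamma(su)=sf\text{ for all }s\in S\},\qquad f\in F,$$
whose union $C=C_0\cup\bigcup_fC_f$ has $\nu(\mathbf R\setminus C)<\varepsilon$. These sets are pairwise disjoint. Put $U=C^d$, so that $\mu(\mathbf R^d\setminus U)<\varepsilon$. For $u\in C_f$, call $\tau(u)=f^{-1}u$ the *base point* of $u$.

**Step 2: Moving the base points.** Take finitely many points of $C$. Let $\psi$ be a strictly increasing map on their base points that moves each base point by less than $\eta$. Define
$$\hat u=u\quad(u\in C_0),\qquad \hat u=f(\psi(\tau(u)))\quad(u\in C_f).$$
We claim that, for some $\eta>0$ independent of the points and of $\psi$, this replacement preserves the signs of all expressions $u-a$ and $s(u)-u'$. There are three cases.

- If all variables in the expression lie in $C_0$, nothing changes.
- If $u\in C_f$ and $u'\in C_{f'}$ with $f'=sf$, then $s(u)-u'=f'(\tau(u))-f'(\tau(u'))$. Its sign is determined by the order of the two base points, including equality, and $\psi$ preserves this order.
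- In every other case, the expression compares points of two disjoint compact sets. Indeed, $sC_f\cap C_{f'}=\varnothing$ for $f'\ne sf$, because $\gamma=sf$ on $sC_f$. Also, $C_f$ and $sC_f$ miss $E$, which contains $\Theta$, $C_0$ and $sC_0$. The expression is therefore bounded away from zero.

Only finitely many sets and affine maps occur, so one small $\eta$ works for all expressions.

**Step 3: The Borel map.** The base points form a bounded set. Cover it by disjoint half-open intervals $J_1<\dots<J_q$ of length less than $\eta$. In each $J_j$, choose a sequence $b_{j,1}<b_{j,2}<\cdots$.

The *pattern* $\pi(x)$ of $x\in U$ records the following for each coordinate $i$. If $x_i\in C_0$, it records $x_i$. Otherwise it records $(f_i,j_i,\rho_i)$, where $x_i\in C_{f_i}$, $\tau(x_i)\in J_{j_i}$, and $\rho_i$ is the rank of $\tau(x_i)$ among the distinct base points of $x$. There are finitely many patterns, and $\pi$ is Borel.

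For a pattern $\pi$ and $\mathbf n=\{n_1<\dots<n_d\}\subset\mathbf N$, define $y(\pi,\mathbf n)\in\mathbf R^d$. Its $i$th coordinate is the recorded element of $C_0$ in the first case, and $f_i(b_{j_i,n_{\rho_i}})$ in the second.

Color $\mathbf n$ by the finite list $(c(y(\pi,\mathbf n)))_\pi$. By Fact 2, this list is constant on the $d$-element subsets of an infinite set $N$. Define
$$\tilde c(x)=c(y(\pi(x),\mathbf n))\quad\text{for any $d$-element }\mathbf n\subset N.$$
This map depends only on the pattern, so it is Borel.

**Step 4: Pairs.** Given $x,x'\in U$, list all their distinct base points as $t_1<\dots<t_k$. Choose $n_1<\dots<n_k$ in $N$. Set $\psi(t_\ell)=b_{j,n_\ell}$, where $J_j$ is the interval containing $t_\ell$. This map is strictly increasing and moves each point by less than $\eta$.

By Step 2, $y=\hat x$ and $y'=\hat x'$ have the required signs. Moreover, $\hat x=y(\pi(x),\mathbf n)$, where $\mathbf n$ consists of the $n_\ell$ used by $x$, padded with larger elements of $N$. Hence $c(y)=\tilde c(x)$. In the same way, $c(y')=\tilde c(x')$. $\square$

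The next lemma is a form of marginal duality (Kellerer, 1984). We include its short proof.

**Lemma 5.** *If $P$ is not compatible, there are an integer $L$ and positive integer-valued functions $h_z$, constant on the cells of some grid, such that*
$$\sum_zh_z(r_z)\le L\ \text{ on }\mathcal R^*,\qquad\sum_z\int h_z\,dP_z>L.$$

*Proof.* Suppose $P$ passes every grid. Let $q_n$ be a law on admissible tuples of cells of the $n$th grid with the right marginals, and put
$$Q_n=\sum q_n(A_1,\dots,A_K)\bigotimes_zP_z(\,\cdot\mid A_z).$$
Each $Q_n$ induces $P$. The sequence is therefore tight, and a subsequence converges weakly to some $Q$ inducing $P$.

A point outside $\mathcal R^*$ has a bounded open neighborhood $V$ at positive distance from $\mathcal R^*$. For large $n$, no product of cells meets both sets. Then $Q_n(V)=0$, and so $Q(V)=0$. Countably many such sets cover the complement of $\mathcal R^*$. Hence $Q(\mathcal R^*)=1$, a contradiction.

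For some grid, the cell probabilities therefore lie outside the polytope generated by the admissible tuples. Separate them strictly by a rational linear function. Adding a constant in each arm and clearing denominators gives $h_z$ and $L$. $\square$

We now prove the theorem. Eliminating a variable from a system of strict and weak linear inequalities in two variables each, by the Fourier–Motzkin method, gives a system of the same kind. So the projections of $\mathcal R^*$ on one or two arms have width two. They are also closed, because $\mathcal R^*$ is a finite union of closed polyhedra.

**(a) implies (b).** A type contributes at most one vertex to an independent set. Take expectations.

**(b) implies (a).** Suppose $P$ is not compatible, and take $h_z$ and $L$ from Lemma 5. Replace each vertex $v_{r,z}$ by a clique of size $h_z(r)$. By condition 1 of regularity, every clique of the new graph has at most $L$ vertices. By condition 2 and Fact 1, the new graph is $L$-colorable. Thus each $v_{r,z}$ receives a set $c_z(r)\subseteq\{1,\dots,L\}$ of size $h_z(r)$, and adjacent vertices receive disjoint sets.

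Put $c_z(r)=\varnothing$ for $r\notin\mathcal R_z$, and let $c(y)=(c_z(a,y))_{a\in\mathcal D,\,z\le K}$. Let $\mu$ be the sum over arms of the laws of $Y$. Choose a finite set $\Phi$ of affine functions, in at most two variables each, whose signs at $(y,y')$ determine:

- the grid cell of $y$;
- whether $(a,y)\in\mathcal R_z$, for every $a$ and $z$;
- whether $v_{(a,y),z}$ and $v_{(a',y'),z'}$ are adjacent, for every $a,a',z,z'$.

Lemma 4 gives a set $U$ and a Borel map $\tilde c(x)=(\tilde c_z(a,x))_{a,z}$.

Applying its conclusion to $(x,x)$ shows that $|\tilde c_z(a,x)|=h_z(a,x)$ whenever $x\in U$ and $(a,x)\in\mathcal R_z$. Applying it to $(x,x')$ shows that adjacent vertices with outcomes in $U$ receive disjoint sets. Hence
$$I^\ell=\{v_{(a,x),z}:\ x\in U,\ (a,x)\in\mathcal R_z,\ \ell\in\tilde c_z(a,x)\},\qquad\ell=1,\dots,L,$$
are Borel independent sets. Since $h_z\le L$ on $\mathcal R_z$,
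$$\sum_{\ell=1}^L\sum_zP_z(I^\ell_z)=\sum_z\int_{\mathcal D\times U}h_z\,dP_z\ \ge\ \sum_z\int h_z\,dP_z-L\varepsilon.$$
For small $\varepsilon$, the right side exceeds $L$. So some $I^\ell$ violates (1).

**(b) is equivalent to (c).** Section 2.1 shows that (b) implies (c). Conversely, suppose a Borel independent set $I$ violates (1). By inner regularity, we may take each $I_z$ compact. For $z\ne z'$, the compact set $I_z\times I_{z'}$ is disjoint from the closed projection of $\mathcal R^*$ on those two arms. For large $n$, the grid cells meeting the sets $I_z$ therefore form an independent set of the discretized graph. Any maximal independent set containing it violates (c). $\square$

**Proof of Corollary 1.** The case $K=1$ is trivial. For $K\ge2$, condition 1 of regularity says that a vector of responses is a type exactly when each pair of its entries lies in the corresponding projection of $\mathcal R^*$. These projections are Boolean combinations of linear inequalities. When $d=1$, each has only two real variables. So $\mathcal R^*$ has width two. $\square$

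### A.4 Proof of Theorem 3

Let $\sigma_t$ be the uniform law on the sphere of radius $2^t$ in $\mathbf R^4$.

**Lemma 6.** *There is $\kappa>0$ such that, for each $s$ and every bounded Borel function $h$ on the unit sphere with mean $\bar h$,*
$$\int\max_{g\in S_{s,s}}h(gu)\,d\sigma_0(u)\ \ge\ \bar h+\kappa\int|h-\bar h|\,d\sigma_0.$$

*Proof.* Write $S_{s,s}=\{g,g',g''\}$, and put $q_1=g'g^{-1}$ and $q_2=g''g^{-1}$. These generate a free group of rank two in the unit quaternions, which form $SU(2)$. The group has algebraic entries. It is dense, because every proper closed subgroup of $SU(2)$ has an abelian subgroup of finite index. Apply Fact 4 with $X=B=SU(2)$.

For a Borel set $A$, let
$$\beta(A)=\max_i\sigma_0(q_i^{-1}A\setminus A)=\tfrac12\max_i\sigma_0(q_iA\,\triangle\,A).$$
A word $f$ of length $\ell$ in $q_1^{\pm1},q_2^{\pm1}$ satisfies $\sigma_0(fA\setminus A)\le\ell\beta(A)$. If $\ell_F$ is the total length of the words in $F$, then $\kappa_0\sigma_0(A)\le\ell_F\beta(A)$ whenever $\sigma_0(A)\le1/2$. Since $\beta$ is unchanged by complementation, every Borel $A$ satisfies
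$$\beta(A)\ge2\kappa\,\sigma_0(A)(1-\sigma_0(A)),\qquad\kappa=\kappa_0/(2\ell_F).$$

Apply this to $A=\{h>a\}$ and integrate over $a\in\mathbf R$:
$$\int\max\{h(y),h(q_1y),h(q_2y)\}\,d\sigma_0(y)-\bar h\ \ge\ \kappa\iint|h(y)-h(y')|\,d\sigma_0\,d\sigma_0\ \ge\ \kappa\int|h-\bar h|\,d\sigma_0.$$
Substitute $y=gu$, and take the least $\kappa$ over the three values of $s$. $\square$

**Step 1: Regularity.** The vertices $v_{0,z}$ form an isolated triangle, which is a type. For the other vertices, form a bipartite multigraph $T$. On one side are the pairs $(s,u)$ with $u\ne0$, and on the other the vertices $v_{y,z}$ with $y\ne0$. For each $z$ and $g\in S_{s,z}$, join $(s,u)$ to $v_{y,z}$ by an edge labeled $g$, where $y=2gu$ if $z=s$ and $y=gu$ otherwise.

Each node meets at most one edge with a given label. A cycle in $T$ would thus give a nonempty reduced word $f$ in the fifteen generators, and an integer $k$, with $2^kfu=u$ for some $u\ne0$. Taking norms gives $k=0$. Then $f=1$, contradicting freeness. So $T$ is a forest.

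Call the five neighbors of a pair $(s,u)$ a *block*. A block induces the complete tripartite graph $K_{1,1,3}$ in $G$. This graph is chordal, and its triangles are types. Every edge of $G$ outside the isolated triangle lies in a block.

Two consecutive edges of a cycle of $G$ cannot come from different blocks. Otherwise the rest of the cycle would connect two distinct $T$-neighbors of their common vertex while avoiding that vertex, which is impossible in a forest. So every cycle other than the isolated triangle lies in one block. Hence $G$ is chordal, its finite induced subgraphs are perfect, and every clique extends to a type.

**Step 2: The data.** Fix $m$, and choose $0<\varepsilon\le1/[12(m+1)(2^{m+1}+1/\kappa)]$. In each arm let
$$P_z=\varepsilon\sigma_0+\frac{1-\varepsilon}{3(m+1)}\sum_{t=0}^m(2\sigma_t+\sigma_{t+1}).$$
Define $\varphi(y)=(-2)^t$ if $\|y\|=2^t$ for an integer $t$, and $\varphi(y)=0$ otherwise. Since $\varphi(2y)=-2\varphi(y)$, every type has $\sum_z\varphi(y_z)=0$. But $\varphi$ is bounded on the support of $P_z$, and $\sum_z\int\varphi\,dP_z=3\varepsilon$. So $P$ is not compatible.

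**Step 3: Separating functions.** Suppose $P$ fails a discretization. By separation, there are functions $h_z$, constant on its cells, with
$$\sum_zh_z(y_z)\le0\ \text{ on }\mathcal R^*,\qquad\sum_z\int h_z\,dP_z>0. \tag{5}$$
It remains to show that each $h_z$ takes at least $m+1$ values. Put
$$\bar h_{z,t}=\int h_z\,d\sigma_t,\qquad\delta_{z,t}=\int|h_z-\bar h_{z,t}|\,d\sigma_t,\qquad W_t=\sum_z\bar h_{z,t}.$$

Insert the types (3) into the first part of (5), maximize over $g_s$, and integrate over $u\sim\sigma_t$. Lemma 6 gives
$$e_{s,t}:=\bar h_{s,t}-\bar h_{s,t+1}-W_t\ \ge\ \kappa\,\delta_{s,t+1}\ \ge\ 0. \tag{6}$$
Summing the definition of $e_{s,t}$ over $s$ gives
$$W_{t+1}=-2W_t-\sum_se_{s,t}. \tag{7}$$

Let $e=\sum_s\sum_{t=0}^me_{s,t}$. By (7), the second part of (5) reads
$$\varepsilon W_0>\frac{(1-\varepsilon)\,e}{3(m+1)}.$$
So $W_0>0$, and we rescale to $W_0=1$. Since $\varepsilon\le1/2$, we then have $e<6(m+1)\varepsilon$.

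**Step 4: Counting values.** For $0\le t\le m$, iterating (7) gives $|W_t-(-2)^t|\le2^te$. The definition in (6) gives
$$\bar h_{s,t+1}=\bar h_{s,0}-\sum_{j=0}^t(W_j+e_{s,j}).$$
Thus $\bar h_{s,t+1}$ is within $2^{t+1}e$ of $\bar h_{s,0}+k_t$, where $k_t=((-2)^{t+1}-1)/3$.

By (6), $h_s$ takes a value within $e/\kappa$ of $\bar h_{s,t+1}$. The distance from that value to $\bar h_{s,0}+k_t$ is at most $(2^{m+1}+1/\kappa)e<1/2$. The numbers $k_0,\dots,k_m$ are distinct integers. Hence $h_s$ takes at least $m+1$ values, for each $s$, and every arm of the discretization has more than $m$ cells. $\square$
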